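# A Two-Step Inertial Viscosity Algorithm without a Contraction: A Stability Criterion and Nonconvex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wattanataweekul, Janngam and Suantai proved strong convergence of a two-step inertial viscosity algorithm for a countable family of nonexpansive mappings when the viscosity mapping $F$ is a contraction. We keep their algorithm and their other hypotheses. We assume only that $F$ is Lipschitz, with any constant, and reduces the Hausdorff measure of noncompactness, a condition that is automatic in finite dimensions. Every bounded sequence of iterates is then relatively compact and follows the flow of $F-I$ projected onto the common fixed point set. Under a growth bound on $F$, the iterates converge strongly to any globally asymptotically stable point of this flow. Such stability is also necessary if convergence is required for all the families considered and all perturbations that are small relative to the viscosity weights. Applications include bilevel problems with a convex inner level and a smooth nonconvex outer function. For semialgebraic data in $\mathbb R^d$, viscosity weights $O(1/n)$ and polynomially smaller inertial terms, bounded iterates converge to a single stationary point.

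**Keywords:** nonconvex bilevel optimization; viscosity approximation; two-step inertial; projected dynamical system; measure of noncompactness.

**MSC:** 47H09; 47H08; 47J25; 90C26

## 1. Introduction

When a minimization problem has many solutions, a second criterion is needed to choose among them. This leads to the bilevel problem

$$\min_{x\in S_*}\omega(x),\qquad S_*:=\operatorname{argmin}(\psi_1+\psi_2), \tag{1}$$

where $\psi_1$ and $\psi_2$ are convex and $\psi_1$ is smooth. The set $S_*$ consists of the fixed points of a nonexpansive forward–backward mapping $T$. Problem (1) can therefore be approached by the viscosity method of Moudafi [2] (see also [3]),

$$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)Tx_n .$$

Sabach and Shtern [4] took $F=I-s\nabla\omega$, which is a contraction for small $s>0$ when $\omega$ is smooth and strongly convex. Shehu et al. [5] added an inertial step.

In 2023, Wattanataweekul et al. [1] studied the scheme

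$$\begin{cases}w_n=x_n+\vartheta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),\\ z_n=(1-\gamma_n)T_nw_n+\gamma_nF(w_n),\\ x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n\end{cases} \tag{2}$$

for nonexpansive mappings $T_n$ with common fixed point set $\Gamma$. Their main theorem gives strong convergence to $\check p=P_\Gamma F(\check p)$ when $F$ is a contraction and the conditions (Z) and (C1)–(C3) recalled below hold.

The relaxations of the contraction hypothesis known to us keep $I-F$ monotone. Suzuki [6] allowed Meir–Keeler contractions. Hybrid steepest descent methods use strongly monotone operators; see [7] and its references. Maingé and Moudafi [8] treated nonexpansive $F$ under additional conditions. In finite dimensions, Ogura and Yamada [9] and Solodov [10] proved approach to the solution set for convex outer functions. The recent papers [11,12] refine the choice of the mappings and of the parameters. For nonconvex $\omega$, Merchav and Sabach [13] designed another method and obtained rates for the inner objective and for an outer gradient mapping. We know of no theorem giving convergence of the whole sequence of viscosity iterates in the nonconvex case.

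Our approach is to compare (2) with the projected flow

$$\dot y\in F(y)-y-N_\Gamma(y). \tag{3}$$

Dupuis and Nagurney [14] related this flow to iterations that project exactly onto $\Gamma$. Finite-dimensional schemes that combine a fast fixed-point iteration with a slow drift were analyzed by Mathkar and Borkar [15] and by Shah and Borkar [16]. The description of limit sets by chain transitivity, and its converse, are due to Benaïm and Hirsch [17,18]. In our setting no projection onto $\Gamma$ is available, and condition (Z) controls only weak cluster points. The main new step is to prove norm compactness of the iterates from this weak information.

We assume that $F$ is Lipschitz and reduces the measure of noncompactness, as specified in (F1) and (F2) below, and we obtain the following results.

- Bounded iterates are relatively compact and follow (3) (Theorem 1).
- Under the growth bound (F3), global asymptotic stability for (3) suffices for strong convergence of (2). It is also necessary for convergence with all families satisfying (Z) and all perturbations of size $o(\gamma_n)$ (Theorem 2). The main theorem of [1] is a special case (Corollary 1).
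- For nonconvex $\omega$, bounded iterates approach the stationary set if the set of stationary values has empty interior (Theorem 3). They converge for semialgebraic data in $\mathbb R^d$ if $\gamma_n=O(1/n)$ and the inertial terms are polynomially smaller than $\gamma_n$ (Theorem 4).

Section 2 collects the tools, and Section 3 proves these results. Section 4 treats an image recovery model, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For a nonempty closed convex set $\Gamma$, we write $P_\Gamma$ for the metric projection and $N_\Gamma(y)=\{\nu:\langle\nu,c-y\rangle\le0\text{ for all }c\in\Gamma\}$ for the normal cone at $y\in\Gamma$.

**Definition 1** ([19]). A family $\{T_n\}$ with $\Gamma=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$ satisfies *condition (Z)* if all weak cluster points of every bounded sequence $\{u_n\}$ with $\|u_n-T_nu_n\|\to0$ lie in $\Gamma$.

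The condition also applies along any infinite set of indices, because the remaining terms can be filled in with a point of $\Gamma$.

**Definition 2.** The *Hausdorff measure of noncompactness* $\chi(B)$ of a bounded set $B$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ cover $B$.

**Lemma 1** ([20], Chapter III). *Let $G:H\to H$ be $\ell$-Lipschitz and let $a\in\Gamma$. There is a unique locally Lipschitz curve $y:[0,\infty)\to\Gamma$ such that $y(0)=a$ and $\nu:=G(y)-\dot y\in N_\Gamma(y)$ almost everywhere. The maps $\Phi_ta:=y(t)$ form a semiflow, and $\|\Phi_ta-\Phi_tb\|\le e^{\ell t}\|a-b\|$.*

For almost every $t$, the function $\xi\mapsto\langle\nu(t),y(\xi)\rangle$ is differentiable and maximal at $\xi=t$. Hence

$$\langle\nu,\dot y\rangle=0,\qquad \|\dot y\|\le\|G(y)\|,\qquad\|\nu\|\le\|G(y)\|\quad\text{a.e.} \tag{4}$$

In particular, $(t,a)\mapsto\Phi_ta$ is Lipschitz on bounded sets. We always take $G=F-I$. The equilibria of $\Phi$ are then the solutions of $a=P_\Gamma F(a)$.

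**Definition 3.** A point $\check p\in\Gamma$ is *globally asymptotically stable* if $\Phi_ta\to\check p$ for every $a\in\Gamma$, and $\sup_{t\ge0}\|\Phi_ta-\check p\|\to0$ as $a\to\check p$ in $\Gamma$.

**Definition 4** ([18]). A nonempty compact set $\Omega\subset\Gamma$ is *internally chain transitive* if $\Phi_t\Omega\subset\Omega$ for all $t\ge0$ and the following holds. For all $a,b\in\Omega$ and $\varepsilon,\bar t>0$, there are points $a=a_0,\dots,a_l=b$ in $\Omega$, with $l\ge1$, and times $t_i\ge\bar t$ such that $\|\Phi_{t_i}a_i-a_{i+1}\|<\varepsilon$ for $0\le i<l$.

The last link of such a chain puts $b$ within $\varepsilon$ of the compact set $\Phi_{\bar t}\Omega$. Thus $\Phi_t\Omega=\Omega$ for all $t\ge0$.

**Lemma 2** (Łojasiewicz inequalities).

(i) ([21], Corollary 2.6.7) *If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\alpha$ for some $C>0$ and $\alpha\in(0,1)$.*

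(ii) ([22], Theorem 3.1) *Let $\Gamma\subset\mathbb R^d$ be closed, convex and semialgebraic, let $V$ be $C^1$ and semialgebraic, and let $0\in\nabla V(a)+N_\Gamma(a)$. There are $C>0$ and $\theta\in(0,1)$ such that, for $y\in\Gamma$ near $a$,*

$$|V(y)-V(a)|^\theta\le C\operatorname{dist}\big(0,\nabla V(y)+N_\Gamma(y)\big).$$

## 3. Main Results

Let $T_n:H\to H$ be nonexpansive mappings that satisfy condition (Z), with $\Gamma=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$. Mappings defined on a closed convex subset, as in [1], reduce to this case by composition with the projection onto that subset. We use the following conditions on $F:H\to H$.

- **(F1)** $F$ is Lipschitz. We denote by $\ell$ a Lipschitz constant of $G=F-I$.
- **(F2)** There is a continuous nondecreasing $\phi:[0,\infty)\to[0,\infty)$, with $\phi(r)<r$ for $r>0$, such that $\chi(F(B))\le\phi(\chi(B))$ for every bounded set $B$.
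- **(F3)** $\|F(x)\|\le k\|x\|+b$ for all $x$, with constants $k\in[0,1)$ and $b\ge0$.

Conditions (F1) and (F2) are standing assumptions, while (F3) is used only where stated. Condition (F2) is of Darbo's type [23]. It holds for the sum of a contraction and a mapping that sends bounded sets to relatively compact sets. In finite dimensions it follows from (F1).

**Algorithm 1** (MTIVA of [1], with general $F$).

*Initialization.* Take $x_{-1},x_0,x_1\in H$, a sequence $\tau_n\ge0$, and bounded positive sequences $\{\mu_n\},\{\rho_n\}$.

*Step 1.* Reading a quotient with zero denominator as $+\infty$, set

$$\vartheta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad\delta_n=-\min\Big\{\rho_n,\frac{\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\}.$$

*Step 2.* Compute $w_n$, $z_n$ and $x_{n+1}$ from (2).

The parameter conditions are those of [1]:

- **(C1)** $\tau_n/\gamma_n\to0$;
- **(C2)** $0<\epsilon_1\le\beta_n\le\epsilon_2<1$;
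- **(C3)** $0<\gamma_n<1$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.

We assume (C2) and (C3) throughout, and put

$$h_n=\beta_n\gamma_n,\qquad\sigma_n=\sum_{i<n}h_i,\qquad\kappa=\epsilon_1(1-\epsilon_2),$$

$$U_nw=(1-\beta_n)T_nw+\beta_nT_n\big((1-\gamma_n)T_nw+\gamma_nF(w)\big).$$

We call $\{x_n\}$ *admissible* if $x_{n+1}=U_nw_n$ for some points $w_n$ with

$$\eta_n:=\|w_n-x_n\|/\gamma_n\to0 .$$

Algorithm 1 has $\|w_n-x_n\|\le2\tau_n$, so its iterates are admissible under (C1). This is the only property of the inertial step used in [1]. Below, $C$ denotes a positive constant, independent of the iteration indices, whose value may change.

**Lemma 3.** *Let $w\in H$, $c\in\Gamma$, $v=T_nw$ and $z=(1-\gamma_n)v+\gamma_nF(w)$. Then*

$$\|U_nw-c\|\le(1-h_n)\|w-c\|+h_n\|F(w)-c\|, \tag{5}$$

$$\|U_nw-c\|^2\le\|w-c\|^2+2h_n\langle F(w)-v,v-c\rangle+h_n\gamma_n\|F(w)-v\|^2-\kappa\|v-T_nz\|^2. \tag{6}$$

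*Moreover, for each $R$ there is $C$ such that, whenever $\|w\|,\|c\|\le R$,*

$$\|U_nw-\Phi_{h_n}c\|^2\le(1+2\ell h_n)\|w-c\|^2+Ch_n\big(\gamma_n+\operatorname{dist}(w,\Gamma)\big). \tag{7}$$

**Proof.** We have $\|v-c\|\le\|w-c\|$ and $\|T_nz-c\|\le\|z-c\|$, so (5) follows from the triangle inequality. For (6), use

$$\|U_nw-c\|^2=(1-\beta_n)\|v-c\|^2+\beta_n\|T_nz-c\|^2-\beta_n(1-\beta_n)\|v-T_nz\|^2$$

and expand the square of $z-c=(v-c)+\gamma_n(F(w)-v)$.

To prove (7), put $x=U_nw$ and $d=\operatorname{dist}(w,\Gamma)$. Then $\|v-w\|\le2d$. Applying (5) at $P_\Gamma w$ gives $\operatorname{dist}(x,\Gamma)\le d+Ch_n$ and $\|x-w\|\le2d+Ch_n$. By (6),

$$\|x-c\|^2\le\|w-c\|^2+2h_n\langle G(w),w-c\rangle+Ch_n(\gamma_n+d).$$

Let $y(t)=\Phi_tc$. Since $\nu\in N_\Gamma(y)$, we have $\langle x-y,\nu\rangle\le\|\nu\|\operatorname{dist}(x,\Gamma)$. Together with (4), this gives for almost every $t\in[0,h_n]$

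$$\tfrac12\tfrac{d}{dt}\|x-y\|^2=\langle y-x,G(y)\rangle+\langle x-y,\nu\rangle\le\langle c-w,G(c)\rangle+C(\gamma_n+d).$$

Integrate, add the previous estimate, and use $\langle G(w)-G(c),w-c\rangle\le\ell\|w-c\|^2$. ∎

**Theorem 1.** *Let (F1), (F2), (Z), (C2) and (C3) hold. Let $\{x_n\}$ be a bounded admissible sequence, for instance a bounded sequence generated by Algorithm 1 under (C1). Put $d_n=\operatorname{dist}(x_n,\Gamma)$ and $\Delta_m=\sup_{i\ge m}(d_i+\gamma_i+\eta_i)$.*

(i) *The sequence $\{x_n\}$ is relatively compact in norm, and $d_n\to0$.*

(ii) *For each $\bar t>0$ there is $C$ such that*

$$\|x_n-\Phi_{\sigma_n-\sigma_m}P_\Gamma x_m\|^2\le C\Delta_m\quad\text{whenever }0\le\sigma_n-\sigma_m\le\bar t .$$

(iii) *The set $\Omega$ of strong cluster points of $\{x_n\}$ is internally chain transitive.*

*If (F3) holds, every admissible sequence is bounded.*

**Proof.** Fix $c_0\in\Gamma$. Under (F3), there is $b'$ with $\|F(x)-c_0\|\le k\|x-c_0\|+b'$ for all $x$. Then (5) gives

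$$\|x_{n+1}-c_0\|\le\big(1-(1-k)h_n\big)\|x_n-c_0\|+h_n(b'+\eta_n/\epsilon_1),$$

and boundedness follows by induction.

Now let $\{x_n\}$ be bounded, and let $R$ bound the norms of $c_0$, $x_n$ and $P_\Gamma x_n$. Put

$$v_n=T_nw_n,\qquad r_n=\|v_n-T_nz_n\|,\qquad M=\sup_n\|F(w_n)-v_n\|<\infty .$$

For $c\in\Gamma$ with $\|c\|\le R$, inequality (6) yields

$$\|x_{n+1}-c\|^2\le\|x_n-c\|^2+2h_n\langle F(w_n)-v_n,v_n-c\rangle+Ch_n(\gamma_n+\eta_n), \tag{8}$$

$$\|x_{n+1}-c\|^2\le\|x_n-c\|^2+C_0h_n-\kappa r_n^2, \tag{9}$$

with a constant $C_0$ independent of $n$ and $c$. We also have

$$\|z_n-v_n\|\le M\gamma_n,\qquad\|x_{n+1}-v_n\|\le r_n,\qquad\|z_n-T_nz_n\|\le r_n+M\gamma_n. \tag{10}$$

For (i), it suffices to show that every subsequence $\{x_{n_j}\}$ has a further subsequence converging strongly to a point of $\Gamma$. We do this in three steps.

*Step 1: limits on the time scale $\sigma_n$.* Let $\Gamma_0$ be the set of points of $\Gamma$ that have norm at most $R$ and lie in the closed linear span of $c_0$ and the $x_n$. This set is nonempty and separable. It contains every weak cluster point of $\{x_n\}$ that lies in $\Gamma$.

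For $t\in\mathbb R$ and large $j$, let $n_j(t)$ be the index $n$ with $\sigma_n\le\sigma_{n_j}+t<\sigma_{n+1}$. Then $n_j(0)=n_j$, $n_j(t)\to\infty$ and $\sigma_{n_j(t)}-\sigma_{n_j}\to t$.

By (9), the sequence $\|x_n-c\|^2-C_0\sigma_n$ is nonincreasing for each $c\in\Gamma_0$. Apply Helly's selection theorem and a diagonal argument over a countable dense subset of $\Gamma_0$. Since $\|x_n-c\|^2$ is $4R$-Lipschitz in $c\in\Gamma_0$, we may assume that

$$f(t,c):=\lim_j\|x_{n_j(t)}-c\|^2$$

exists for all $t\in\mathbb R$ and $c\in\Gamma_0$. Put $m(t)=\inf_{c\in\Gamma_0}f(t,c)\in[0,4R^2]$. Both $f(t,c)-C_0t$ and $m(t)-C_0t$ are nonincreasing in $t$. By separability and the Lipschitz bound in $c$, all the functions $f(\cdot,c)$ are continuous at every $t$ outside one countable set. We call such $t$ *regular*.

*Step 2: behavior at a regular time.* Fix a regular $t$ and write $n=n_j(t)$. If $t'>t$, then $n+1\le n_j(t')$ for large $j$. The monotonicity above therefore places all limit points of $\|x_{n+1}-c\|^2$ between $f(t',c)-C_0(t'-t)$ and $f(t,c)$. Letting $t'\downarrow t$, we obtain

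$$\|x_{n+1}-c\|^2\to f(t,c).$$

Hence $r_n\to0$ by (9). By (10) and (Z), all weak cluster points of $v_n$ lie in $\Gamma_0$, and $\|v_n-c\|^2\to f(t,c)$.

If $y$ is such a cluster point, then $f(t,c)=f(t,y)+\|y-c\|^2$ for all $c\in\Gamma_0$. Thus $y$ is the unique minimizer $y(t)$ of $f(t,\cdot)$. Consequently,

$$v_n\rightharpoonup y(t),\qquad\|v_n-y(t)\|^2\to m(t),\qquad\|w_n-y(t)\|^2\to m(t).$$

The last limit shows that $\chi(\{w_{n_j(t)}\}_j)\le\sqrt{m(t)}$. By (F2), for each $\varepsilon>0$ the points $F(w_n)$ lie in finitely many balls of radius $\phi(\sqrt{m(t)})+\varepsilon$. Since $v_n-y(t)$ is weakly null, its inner products with the centers of these balls tend to zero. Therefore

$$\limsup_j\langle F(w_n)-y(t),v_n-y(t)\rangle\le\sqrt{m(t)}\,\phi\big(\sqrt{m(t)}\big).$$

Put $g(r)=r-\sqrt r\,\phi(\sqrt r)$. This function is continuous, and positive for $r>0$. Writing $v_n-c=(v_n-y(t))+(y(t)-c)$, we get

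$$\limsup_j\langle F(w_n)-v_n,v_n-c\rangle\le-g(m(t))+M\sqrt{f(t,c)-m(t)}. \tag{11}$$

*Step 3: the function $m$ vanishes.* For $t<t'$, sum (8) over $n_j(t)\le n<n_j(t')$. Up to an error tending to zero, the sum of the inner products weighted by $h_n$ is the integral over $[t,t']$ of a uniformly bounded step function. Fatou's lemma and (11) give

$$f(t',c)-f(t,c)\le2\int_t^{t'}\Big(M\sqrt{f(\xi,c)-m(\xi)}-g(m(\xi))\Big)\,d\xi. \tag{12}$$

Let $t$ be a regular time at which $m$ is differentiable, and take $c=y(t)$. Then $f(t,c)=m(t)$ and $f(t',c)\ge m(t')$. The integrand in (12) is continuous at $\xi=t$, with value $-g(m(t))$. Dividing by $t'-t$ and letting $t'\downarrow t$ shows that $m'(t)\le-2g(m(t))$.

This inequality holds almost everywhere, and $m(t)-C_0t$ is nonincreasing. Hence

$$m(t')+2\int_t^{t'}g(m(\xi))\,d\xi\le m(t)\le4R^2\qquad(t<t').$$

In particular, $m$ is nonincreasing. If $m(0)>0$, then $g(m(\xi))$ has a positive lower bound for $\xi\le0$. Taking $t'=0$ and $t\to-\infty$ gives a contradiction, so $m(0)=0$.

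Thus, for every $\varepsilon>0$, the points $x_{n_j}$ eventually lie in a ball of radius $\varepsilon$ centered in $\Gamma$. They form a Cauchy sequence whose limit lies in $\Gamma$. This proves (i), and shows that $\Delta_m\to0$.

*Proof of (ii).* The points $y_i=\Phi_{\sigma_i-\sigma_m}P_\Gamma x_m$, for $0\le\sigma_i-\sigma_m\le\bar t$, are bounded independently of $m$. By (7) and $\|w_i-x_i\|=\eta_i\gamma_i$,

$$\|x_{i+1}-y_{i+1}\|^2\le(1+2\ell h_i)\|x_i-y_i\|^2+Ch_i\Delta_m .$$

Since $\|x_m-y_m\|^2=d_m^2\le C\Delta_m$, the discrete Gronwall inequality gives (ii).

*Proof of (iii).* We use the argument of [17]. By (i), $\Omega$ is a nonempty compact subset of $\Gamma$, and $\operatorname{dist}(x_n,\Omega)\to0$. Let $x_{m_j}\to a$, and let $n_j$ be the first index with $\sigma_{n_j}\ge\sigma_{m_j}+t$. Then $x_{n_j}\to\Phi_ta$ by (ii), so $\Phi_t\Omega\subset\Omega$.

Given $a,b\in\Omega$ and $\bar t>0$, choose large $m<n$ with $x_m$ close to $a$, $x_n$ close to $b$, and $\sigma_n-\sigma_m\ge\bar t$. Since $h_i<1$, there are indices $m=m_0<\dots<m_l=n$ with

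$$t_i:=\sigma_{m_{i+1}}-\sigma_{m_i}\in[\bar t,2\bar t+1].$$

Put $a_0=a$ and $a_l=b$. For $0<i<l$, let $a_i$ be a point of $\Omega$ nearest to $x_{m_i}$. By (ii) and Lemma 1,

$$\|\Phi_{t_i}a_i-a_{i+1}\|\le e^{\ell(2\bar t+1)}\|a_i-x_{m_i}\|+C\sqrt{\Delta_m}+\|x_{m_{i+1}}-a_{i+1}\|.$$

The right-hand side can be made arbitrarily small, uniformly in $i$. ∎

The next lemma provides the converse. Note that the constant family $T_n=P_\Gamma$ satisfies (Z).

**Lemma 4.** *Let $0=\xi_0<\xi_1<\cdots$ with $\xi_{j+1}-\xi_j\ge1$, let $a_j\in\Gamma$, and put $Y(t)=\Phi_{t-\xi_j}a_j$ on $[\xi_j,\xi_{j+1})$. Suppose that $Y$ is bounded and that its jumps $\varepsilon_j=\|Y(\xi_j)-Y(\xi_j-)\|$ tend to zero. Then there is a bounded admissible sequence for $T_n=P_\Gamma$ such that*

$$\sup_{\sigma_n\le t\le\sigma_{n+1}}\|x_n-Y(t)\|\to0 .$$

**Proof.** Put $y_n=Y(\sigma_n)$, $K=2\ell+1$ and $x_1=y_1$. Define $x_{n+1}=U_nw_n$, where

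$$w_n=\begin{cases}x_n+Kh_n(y_n-x_n)&\text{if }Kh_n\le1\text{ and }\|x_n-y_n\|\le1,\\ y_n&\text{otherwise.}\end{cases}$$

All these points lie in $\Gamma$. They are bounded, because $\|w_n-y_n\|\le1$. In both cases, (7) gives

$$\|x_{n+1}-\Phi_{h_n}y_n\|^2\le(1-h_n)\|x_n-y_n\|^2+Ch_n\gamma_n .$$

We have $\Phi_{h_n}y_n=y_{n+1}$ unless $(\sigma_n,\sigma_{n+1}]$ contains some $\xi_j$. In that case the two points differ by at most $e^\ell\varepsilon_j$. Iterating, we obtain

$$\|x_n-y_n\|^2\le C\sum_{i<n}e^{-(\sigma_n-\sigma_{i+1})}h_i\gamma_i+C\sum_{0<\xi_j\le\sigma_n}e^{-(\sigma_n-\xi_j)}\varepsilon_j\to0 .$$

Hence the first case eventually applies at every step, and $\|w_n-x_n\|=o(\gamma_n)$. Finally, the oscillation of $Y$ on $[\sigma_n,\sigma_{n+1}]$ tends to zero, by (4) and $\varepsilon_j\to0$. ∎

**Theorem 2.** *Fix a nonempty closed convex set $\Gamma$, a mapping $F$ satisfying (F1)–(F3), and parameters satisfying (C2) and (C3). For $\check p\in\Gamma$, the following are equivalent.*

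(a) *The point $\check p$ is globally asymptotically stable for (3).*

(b) *For every nonexpansive family satisfying (Z) with common fixed point set $\Gamma$, every admissible sequence converges strongly to $\check p$.*

*When these hold, $\check p=P_\Gamma F(\check p)$ and Algorithm 1 converges strongly to $\check p$ under (C1). Whether or not they hold, the cluster sets of the admissible sequences, over all such families, are exactly the internally chain transitive sets of (3).*

**Proof.** Assume (a), and let $\Omega$ be as in Theorem 1. Fix $\varepsilon>0$. By (a) and continuity of the flow, each $a\in\Omega$ has a neighborhood whose image under $\Phi_t$ lies within $\varepsilon$ of $\check p$ for all large $t$. By compactness, the same holds for $\Phi_t\Omega=\Omega$. Thus $\Omega=\{\check p\}$, which proves (b). The set $\{\check p\}$ is invariant, so $\check p$ is an equilibrium.

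Assume (b). With $c_0$ and $b'$ as in the proof of Theorem 1, every orbit satisfies

$$\tfrac12\tfrac d{dt}\|y-c_0\|^2\le-(1-k)\|y-c_0\|^2+b'\|y-c_0\|.$$

Orbits starting in a bounded set are therefore uniformly bounded. Lemma 4, applied to $Y(t)=\Phi_ta$, shows that $\Phi_ta\to\check p$ for every $a\in\Gamma$.

Suppose that stability fails. Then there are $\varepsilon>0$, points $a_j\to\check p$ and times $t_j$ with $\|\Phi_{t_j}a_j-\check p\|\ge\varepsilon$. Follow the orbit of $a_j$ beyond time $t_j+1$ until it is within $1/j$ of $\check p$, and then jump to $a_{j+1}$. Lemma 4 produces an admissible sequence that does not converge to $\check p$, contrary to (b).

For the last assertion, one inclusion is Theorem 1(iii). Conversely, let $\Omega$ be internally chain transitive. Choose a sequence $\{b_j\}$ in $\Omega$ all of whose tails are dense in $\Omega$. Join $b_j$ to $b_{j+1}$ by a chain with $\varepsilon=1/j$ and $\bar t=1$. Concatenating the orbit segments gives a curve $Y$ in $\Omega$ with cluster set $\Omega$, and Lemma 4 applies. ∎

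**Corollary 1.** *Assume (F1)–(F3), (Z) and (C1)–(C3). If $\check p\in\Gamma$ satisfies*

$$\langle F(y)-y,y-\check p\rangle<0\quad\text{for all }y\in\Gamma\setminus\{\check p\}, \tag{13}$$

*then Algorithm 1 converges strongly to $\check p=P_\Gamma F(\check p)$. In particular, Theorem 1 of [1] holds.*

**Proof.** Along an orbit, $\frac12\frac d{dt}\|y-\check p\|^2\le\langle G(y),y-\check p\rangle$. So the distance to $\check p$ decreases strictly as long as it is positive. A point of $\Omega$ farthest from $\check p$ has the form $\Phi_1a$ with $a\in\Omega$, and hence equals $\check p$. Thus $\Omega=\{\check p\}$, and $\check p$ is an equilibrium.

A $k$-contraction satisfies (F1)–(F3). For the fixed point $\check p$ of $P_\Gamma F$, the left-hand side of (13) is at most $-(1-k)\|y-\check p\|^2$. ∎

**Example 1.** In $\ell^2$, let $\Gamma=\operatorname{span}\{e_1,e_2\}$ and $F(x)=10\sin(\langle x,e_2\rangle)\,e_1$. Conditions (F1)–(F3) hold. The flow is

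$$\dot y_1=-y_1+10\sin y_2,\qquad\dot y_2=-y_2,$$

for which $0$ is globally asymptotically stable. By Theorem 2, Algorithm 1 converges strongly to $0$ under (Z) and (C1)–(C3). Here $I-F$ is not monotone, and even (13) fails at $e_1+e_2$.

**Example 2.** The strict inequality in (F2) cannot be dropped from Theorem 1. Let unit vectors $u_n\in\ell^2$ traverse the quarter circles from $e_j$ to $e_{j+1}$, for $j=1,2,\dots$, using $2^j$ equal steps on the $j$th one. Let $T_n$ be the projection onto $\mathbb Ru_n$. Since $u_n\rightharpoonup0$, condition (Z) holds with $\Gamma=\{0\}$.

Take $F=I$, $\tau_n=0$ and $x_1=e_1$. Then $x_{n+1}=T_nx_n$, so $x_n\rightharpoonup0$, whereas

$$\|x_n\|\to\prod_{j\ge1}\cos^{2^j}(\pi2^{-j-1})>0 .$$

We now return to problem (1), under the following assumptions.

- **(A1)** $\psi_1$ is convex with an $L_{\psi_1}$-Lipschitz gradient, $\psi_2$ is proper, convex and lower semicontinuous, and $S_*\ne\emptyset$.
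- **(A2)** $\omega$ has a Lipschitz gradient, $s>0$, and $F=I-s\nabla\omega$ satisfies (F2).

No convexity of $\omega$ is assumed. In $\mathbb R^d$, assumption (A2) asks only for a Lipschitz gradient. The stationary set of (1) is

$$E=\{y\in S_*:\langle\nabla\omega(y),x-y\rangle\ge0\text{ for all }x\in S_*\}.$$

**Algorithm 2** (TIFB-BiGM of [1], with general $\omega$). Run Algorithm 1 with

$$F=I-s\nabla\omega,\qquad T_n=\operatorname{prox}_{c_n\psi_2}(I-c_n\nabla\psi_1),$$

where the numbers $c_n\in(0,2/L_{\psi_1})$ converge to a point of the same interval.

These mappings are nonexpansive and have fixed point set $\Gamma=S_*$. They satisfy (Z), by Lemma 1 of [1] and the demiclosedness principle.

**Theorem 3.** *Assume (A1), (A2) and (C1)–(C3), and let the sequence $\{x_n\}$ of Algorithm 2 be bounded. If $\omega(E)$ has empty interior, then $\operatorname{dist}(x_n,E)\to0$ and $\{\omega(x_n)\}$ converges. If $E$ is at most countable, then $\{x_n\}$ converges strongly to a point of $E$.*

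**Proof.** We use the Lyapunov argument of [18], Section 6. The equilibria of the flow are the points of $E$. By (4),

$$\tfrac d{dt}\,s\,\omega(y)=-\|\dot y\|^2\quad\text{a.e.} \tag{14}$$

Hence $\omega(\Phi_1a)<\omega(a)$ for $a\in\Gamma\setminus E$.

Suppose that $\omega$ is not constant on $\Omega$. Choose $\lambda\notin\omega(E)$ strictly between its minimum and maximum on $\Omega$, and put $\Omega_\lambda=\{a\in\Omega:\omega(a)\le\lambda\}$. On this compact set we have $\omega\circ\Phi_1<\lambda$. So there is $\lambda'<\lambda$ with $\omega\circ\Phi_t\le\lambda'$ on $\Omega_\lambda$ for all $t\ge1$. Since $\omega$ is uniformly continuous on $\Omega$, chains with $\bar t=1$ and small $\varepsilon$ cannot leave $\Omega_\lambda$. This contradicts Theorem 1(iii).

Thus $\omega$ is constant on the invariant set $\Omega$, which forces $\Omega\subset E$. The first assertion follows.

By Theorem 1(i) and (ii), $\|x_{n+1}-x_n\|\to0$, so $\Omega$ is connected. If $E$ is at most countable, the first assertion applies and $\Omega$ is a single point. ∎

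The final theorem allows continua of stationary points. Its proof combines the estimate of Theorem 1(ii) with the Łojasiewicz technique, used for descent methods in [24] and for perturbed gradient methods in [25].

**Theorem 4.** *Let $H=\mathbb R^d$, assume (A1), (A2), (C2) and (C3), and let $\psi_1,\psi_2,\omega$ be semialgebraic. Suppose that*

$$\gamma_n=O(1/n),\qquad\tau_n=O(n^{-q}\gamma_n)\quad\text{for some }q>0 .$$

*Then every bounded sequence generated by Algorithm 2 converges to a point of $E$. If $\omega$ is convex on $S_*$, the limit solves (1).*

**Proof.** The set $\Gamma=S_*$ is semialgebraic. By Lemma 2(ii), $\omega$ is locally constant on $E$, so $\omega(E)$ is at most countable. By the proof of Theorem 3, $\Omega\subset E$ and $\omega$ has a constant value $\omega_*$ on $\Omega$.

*Step 1: a rate for $d_n$.* The $c_n$ lie in a compact interval $J\subset(0,2/L_{\psi_1})$. The function

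$$(c,x)\mapsto\|x-\operatorname{prox}_{c\psi_2}(x-c\nabla\psi_1(x))\|$$

is continuous and semialgebraic on $J\times\mathbb R^d$, with zero set $J\times\Gamma$. Lemma 2(i) therefore gives $\operatorname{dist}(z_n,\Gamma)\le C\|z_n-T_nz_n\|^\alpha$ for some $\alpha\in(0,1)$. By (10) and boundedness of $r_n$, it follows that $d_{n+1}\le C(r_n+\gamma_n)^\alpha$.

Now use (9) with $c=P_\Gamma x_n$. The numbers $a_n=d_n^2$ satisfy

$$a_{n+1}+\kappa_1a_{n+1}^{1/\alpha}\le a_n+C_1/n$$

for some $\kappa_1,C_1>0$. Choose $B\ge a_1$ with $\kappa_1B^{1/\alpha}\ge2(B+C_1)$. Since $n^{-\alpha}-(n+1)^{-\alpha}\le1/n$, we have

$$B(n+1)^{-\alpha}+\frac{\kappa_1B^{1/\alpha}}{n+1}\ge Bn^{-\alpha}+\frac{C_1}n .$$

The map $a\mapsto a+\kappa_1a^{1/\alpha}$ is increasing, so induction gives $a_n\le Bn^{-\alpha}$. Hence $\Delta_m=O(m^{-\min\{\alpha/2,\,q\}})$.

*Step 2: exponentially accurate orbit segments.* Put $m_0=1$, and let $m_{j+1}$ be the first index with $t_j:=\sigma_{m_{j+1}}-\sigma_{m_j}\ge1$. Then $t_j<2$. Moreover, $j\le\sigma_{m_j}\le C(1+\log m_j)$, so $m_j$ grows at least exponentially. Put $p_j=P_\Gamma x_{m_j}$. By Step 1 and Theorem 1(ii), there is $\lambda>0$ such that

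$$\|p_{j+1}-\Phi_{t_j}p_j\|\le Ce^{-\lambda j}. \tag{15}$$

Let $V=s(\omega-\omega_*)$, $y_j(t)=\Phi_tp_j$ and $D_j=\int_0^{t_j}\|\dot y_j\|^2dt$. By (14) and (15),

$$V(p_{j+1})\le V(p_j)-D_j+Ce^{-\lambda j}.$$

For a sufficiently large constant $B'$, the numbers $W_j=V(p_j)+B'e^{-\lambda j}$ therefore satisfy

$$W_j-W_{j+1}\ge D_j+e^{-\lambda j}. \tag{16}$$

They decrease strictly to zero, so they are positive.

*Step 3: summability.* Cover $\Omega$ by finitely many of the neighborhoods in Lemma 2(ii), shrunk so that $|V|\le1$ on them. This gives a common exponent $\theta\in[1/2,1)$. Since $\operatorname{dist}(p_j,\Omega)\to0$ and $\Omega$ consists of equilibria, the segments $y_j([0,t_j])$ lie in the union of these neighborhoods for large $j$.

We have $-\dot y_j\in\nabla V(y_j)+N_\Gamma(y_j)$, and hence $|V(y_j)|^{2\theta}\le C\|\dot y_j\|^2$ almost everywhere. Since $t_j\ge1$, we can choose such a time $t$ with $\|\dot y_j(t)\|^2\le D_j$. By (14), $|V(p_j)|\le|V(y_j(t))|+D_j$. The $D_j$ are bounded and $2\theta\ge1$, so (16) gives

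$$W_j^{2\theta}\le C(D_j+e^{-\lambda j})\le C(W_j-W_{j+1}).$$

By concavity of $r\mapsto r^{1-\theta}$,

$$W_j^{1-\theta}-W_{j+1}^{1-\theta}\ge(1-\theta)\frac{W_j-W_{j+1}}{W_j^\theta}\ge C^{-1}\sqrt{W_j-W_{j+1}}\ge C^{-1}\sqrt{D_j}.$$

Thus $\sum_j\sqrt{D_j}<\infty$. By (15), $\|p_{j+1}-p_j\|\le\sqrt{2D_j}+Ce^{-\lambda j}$, so $p_j$ converges to some $\check p\in\Omega\subset E$.

Since $\check p$ is an equilibrium, Theorem 1(ii), applied between $m_j$ and $m_{j+1}$, gives $x_n\to\check p$. If $\omega$ is convex on $S_*$, every stationary point is a minimizer. ∎

## 4. Application to Image Recovery

Let $v$ be an observed image, $A$ a blurring or sampling matrix, $W$ an orthogonal transform, and $\zeta>0$. As in [1], consider the inner problem

$$\min_{x\in\mathbb R^d}\ \|v-Ax\|_2^2+\zeta\|Wx\|_1 .$$

It has solutions by coercivity, and it may have many when $A$ has a nontrivial kernel. The outer function in [1] is $\frac12\|x\|_2^2$. To favor images with few edges, we can now take

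$$\omega(x)=\frac12\|x\|_2^2+\lambda\sum_i\frac{(Dx)_i^2}{1+(Dx)_i^2},$$

where $D\neq0$ is a finite-difference matrix and $\lambda>0$. The second term is bounded and nonconstant, so $\omega$ is nonconvex for large $\lambda$. Theorem 2 of [1] then does not apply.

All three functions are semialgebraic, and $\nabla\omega-I$ is bounded and Lipschitz. Hence $F=I-s\nabla\omega$ satisfies (F1)–(F3) for $0<s<2$. The parameters used in the experiments of [1],

$$s=0.01,\qquad c_n=\frac1{L_{\psi_1}},\qquad\beta_n=\frac{0.99n}{n+1},\qquad\gamma_n=\frac1{50n},\qquad\tau_n=\frac{10^{18}}{n^2},$$

satisfy the hypotheses of Theorem 4 with $q=1$. With these parameters, Algorithm 2 therefore converges to a stationary point of the bilevel problem for every $\lambda>0$ and all starting images. This is a theoretical guarantee, and we report no numerical experiments.

## 5. Conclusions

For Lipschitz mappings $F$ satisfying (F2), bounded iterates of the algorithm of [1] follow the projected flow (3). Under (F3), global asymptotic stability for this flow replaces the contraction hypothesis. The comparison with the flow also gives convergence for semialgebraic bilevel problems with a nonconvex outer function, under the boundedness and parameter conditions of Theorem 4.

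The necessity statement in Theorem 2 concerns all admissible perturbations, and we do not claim it for the inertial rule of Algorithm 1 alone. For nonconvex $\omega$, the limit is stationary but need not be a global minimizer, and we give no complexity bound. It remains to determine how far the condition $\gamma_n=O(1/n)$ in Theorem 4 can be relaxed.

## References

1. Wattanataweekul, R.; Janngam, K.; Suantai, S. A novel two-step inertial viscosity algorithm for bilevel optimization problems applied to image recovery. *Mathematics* **2023**, *11*, 3518.
2. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
3. Xu, H.K. Viscosity approximation methods for nonexpansive mappings. *J. Math. Anal. Appl.* **2004**, *298*, 279–291.
4. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
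5. Shehu, Y.; Vuong, P.T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **2021**, *36*, 1–19.
6. Suzuki, T. Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* **2007**, *325*, 342–352.
7. Gibali, A.; Reich, S.; Zalas, R. Outer approximation methods for solving variational inequalities in Hilbert space. *Optimization* **2017**, *66*, 417–437.
8. Maingé, P.E.; Moudafi, A. Strong convergence of an iterative method for hierarchical fixed-point problems. *Pac. J. Optim.* **2007**, *3*, 529–538.
9. Ogura, N.; Yamada, I. Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping. *Numer. Funct. Anal. Optim.* **2003**, *24*, 129–135.
10. Solodov, M. An explicit descent method for bilevel convex optimization. *J. Convex Anal.* **2007**, *14*, 227–237.
11. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint, arXiv:2612.09454.
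12. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. Preprint, arXiv:2612.42517.
13. Merchav, R.; Sabach, S. A first-order method for nonconvex simple bi-level optimization. Preprint, arXiv:2611.39663.
14. Dupuis, P.; Nagurney, A. Dynamical systems and variational inequalities. *Ann. Oper. Res.* **1993**, *44*, 7–42.
15. Mathkar, A.S.; Borkar, V.S. Nonlinear gossip. *SIAM J. Control Optim.* **2016**, *54*, 1535–1557.
16. Shah, S.M.; Borkar, V.S. Distributed stochastic approximation with local projections. *SIAM J. Optim.* **2018**, *28*, 3375–3401.
17. Benaïm, M.; Hirsch, M.W. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* **1996**, *8*, 141–176.
18. Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*; Springer: Berlin, 1999; pp. 1–68.
19. Aoyama, K.; Kimura, Y. Strong convergence theorems for strongly nonexpansive sequences. *Appl. Math. Comput.* **2011**, *217*, 7537–7545.
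20. Brezis, H. *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*; North-Holland: Amsterdam, 1973.
21. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, 1998.
22. Bolte, J.; Daniilidis, A.; Lewis, A. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* **2007**, *17*, 1205–1223.
23. Darbo, G. Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova* **1955**, *24*, 84–92.
24. Attouch, H.; Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* **2009**, *116*, 5–16.
25. Tadić, V.B. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* **2015**, *125*, 1715–1755.
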